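\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE \bf Elementary proofs of converse sum of squares theorems for\\ homogeneous, planar, and switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo proved that a homogeneous polynomial vector field with a homogeneous polynomial Lyapunov function $V$ also has one, $W$, for which $W$ and $-\dot W$ are sums of squares (sos). Their proof rests on a Positivstellensatz of Scheiderer. We give a proof from first principles that takes about a page and assumes no result of real algebraic geometry. The new Lyapunov function is $W=hV^{2k}$, where $h$ is a finite geometric series. The same formula works for switched systems. We also reprove the companion theorem for planar vector fields, under its original hypotheses, using only textbook facts about plane curves in addition.
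\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial map with $f(0)=0$. The origin of the system
\begin{equation}\label{eq:system}
\dot x=f(x)
\end{equation}
is globally asymptotically stable if some radially unbounded polynomial $V$ satisfies
\begin{equation}\label{eq:lyap}
V(x)>0,\qquad -\dot V(x)=-\langle\nabla V(x),f(x)\rangle>0\qquad\forall x\neq0.
\end{equation}
To find such a function by semidefinite programming, one follows Parrilo~\cite{Parrilo} and looks for a solution $W$ of (\ref{eq:lyap}) with the further properties
\begin{equation}\label{eq:sos}
W\ \text{sos},\qquad -\dot W\ \text{sos}.
\end{equation}
Positive polynomials need not be sos, and so Ahmadi and Parrilo~\cite{AP} asked whether anything is lost.

\medskip
\noindent{\bf Problem 1:} If (\ref{eq:lyap}) has a polynomial solution, must it have one, of any degree, that also satisfies (\ref{eq:sos})?
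\medskip

The main theorem of~\cite{AP} answers yes when $f$ and $V$ are homogeneous~\cite[Thm.~3.3]{AP}. It comes with a version for planar systems~\cite[Thm.~3.5]{AP} and one for switched systems~\cite[Thm.~3.7, Prop.~3.9]{AP}. In each case $W$ is a power of $V$ or of $V+1$, and the fact that $-\dot W$ is sos is an instance of one of two theorems of Scheiderer~\cite{SchProj,SchSurf}. Those two theorems carry the whole difficulty. Our aim is to give short proofs that do not depend on them or on any other Positivstellensatz.

\subsection{Contributions}

The homogeneous theorem is Theorem~\ref{thm:hom} below. Its proof has two steps. Put $U=V^2$ and $p=-\dot U$. For any form $h$, the function $W=hU^k$ satisfies
\[
-\dot W=U^{k-1}\big(k\,hp-U\dot h\big).
\]
The last factor has a degree independent of $k$. It is therefore sos for large $k$, provided that $hp$ lies in the interior of the sos cone. So we need not show that a power of $V$ is a multiplier for $p$, as is done in~\cite{AP}: we may choose the multiplier ourselves. The second step is to write one down. With $s$ a large multiple of $\|x\|^{\deg p}$, the form $h=(s^{2r}-(s-p)^{2r})/p$ works for large $r$ (Lemma~\ref{lem:mult}).

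Section~\ref{sec:planar} treats planar systems (Theorem~\ref{thm:planar}). This case takes longer, because $\dot V$ may degenerate at the origin and at infinity. The proof combines Lemma~\ref{lem:mult} with the Weierstrass preparation theorem, the Newton--Puiseux theorem and the {\L}ojasiewicz inequality. Section~\ref{sec:switched} treats switched systems and does not use Section~\ref{sec:planar}. All three results are proved under exactly the hypotheses of~\cite{AP}. We do not settle Problem~1 in general.

\subsection{Related literature}

Scheiderer~\cite{SchProj} shows that $pq^k$ is sos for large $k$ when $p,q$ are nonconstant positive definite forms. His proof uses the Archimedean property behind Schm\"udgen's theorem, a local--global criterion, and results on sums of squares in local rings. For ternary forms he allows $p$ to have zeros~\cite{SchSurf}, using the theory of sums of squares in two-dimensional regular local rings. Burgdorf, Scheiderer and Schweighofer~\cite{BSS} give shorter proofs of many Archimedean results, based on separation and the Krein--Milman theorem. Our proof of Theorem~\ref{thm:hom} needs none of these tools.

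The existence of a multiplier as in Lemma~\ref{lem:mult} is not new. Results of this kind go back to Habicht~\cite{Habicht}, who used P\'olya's theorem, and stronger ones are in~\cite{Reznick,SchObs}. The ingredients of our proof are also familiar. Lemma~\ref{lem:basic}(a) is the classical identity for the diagonal of a reproducing kernel on the sphere; such kernels are applied to sos problems in~\cite{FF}. Geometric series are used as sos approximations of reciprocals in~\cite[Sec.~2.3]{GKV}. The idea of overcoming a polynomial loss by exponential decay appears in Newman's proof of Wiener's lemma~\cite{Newman}. We have not found this proof of Lemma~\ref{lem:mult}, or the use of $hU^k$ in Problem~1, in the literature. The planar proof adapts several known devices, which are credited where they occur.

On the dynamical side, Ahmadi and El Khadir~\cite{AEK} obtain rational Lyapunov functions with sos certificates for all asymptotically stable homogeneous polynomial fields. Liu and Fitzsimmons~\cite{LF} exhibit such a field with no polynomial Lyapunov function. The existence of $V$ in Theorem~\ref{thm:hom} therefore cannot be replaced by asymptotic stability.

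\section{Preliminaries}\label{sec:prelim}

A \emph{form} is a real homogeneous polynomial. A vector field is \emph{homogeneous} if its entries are forms of a common degree. As in~\cite{AP}, a function is \emph{positive definite} if it is positive at every $x\ne0$, and the \emph{top homogeneous component} of a polynomial is the sum of its terms of highest degree.

We write $a\succeq b$, or $b\preceq a$, when $a-b$ is sos. A form $\sigma$ of degree $2D$ is \emph{strictly sos} if $\sigma\succeq\varepsilon\|x\|^{2D}$ for some $\varepsilon>0$. Strictly sos forms are sos and positive definite, and their products are strictly sos.

\begin{lemma}\label{lem:basic}
\emph{(a)} If $g$ is a form of degree $D$ in $n$ variables and $|g|\le\mu$ on the unit sphere, then
\[
g^2\preceq(D+1)^n\mu^2\|x\|^{2D}.
\]
\emph{(b)} If $\sigma$ and $q$ are forms of degree $2D$ and $\sigma$ is strictly sos, then $k\sigma-q$ is strictly sos for all large $k$.
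\end{lemma}

\begin{proof}
(a) Give the space of forms of degree $D$ the $L^2$ inner product of the uniform probability measure on the sphere. Its dimension $N$ is at most $(D+1)^n$. Choose an orthonormal basis $e_1,\dots,e_N$ with $g=ce_1$, so that $|c|\le\mu$. The form $\sum_j e_j^2$ is the same for all orthonormal bases. It is therefore invariant under orthogonal changes of $x$, and hence constant on the sphere. Integration shows that the constant is $N$. Thus $g^2\preceq\mu^2\sum_j e_j^2=N\mu^2\|x\|^{2D}$.

(b) Each term of $q$ can be written as $2ab$ with $a,b$ forms of degree $D$, and $2ab\preceq a^2+b^2$. By (a), $q\preceq C\|x\|^{2D}$ for some $C$. Hence $k\sigma-q\succeq(k\varepsilon-C)\|x\|^{2D}$.
\end{proof}

\section{Converse SOS Lyapunov theorems}\label{sec:converse}

We first construct the multiplier.

\begin{lemma}\label{lem:mult}
For positive definite forms $p_1,\dots,p_m$, there is a strictly sos form $h$ such that every $hp_i$ is strictly sos.
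\end{lemma}

\begin{proof}
It suffices to treat one form $p$, since the product of the individual multipliers then serves for all. The degree $e$ of $p$ is even. By Lemma~\ref{lem:basic}(b), we can choose $s=C\|x\|^e$ with $C>0$ so that $t=s-p$ is sos. On the unit sphere, $0\le t\le\rho C$ for some $\rho<1$, because $p$ has a positive minimum there. For $r\geq1$ let
\[
h=s^{2r-1}+s^{2r-2}t+\dots+t^{2r-1}.
\]
Every term is sos and the first is strictly sos, so $h$ is strictly sos. Lemma~\ref{lem:basic}(a), applied to $g=t^r$, gives
\[
hp=h(s-t)=s^{2r}-(t^r)^2\ \succeq\ \big(1-(er+1)^n\rho^{2r}\big)\,s^{2r}.
\]
The coefficient on the right is positive for large $r$.
\end{proof}

The main theorem now follows from the product rule.

\begin{theorem}[{Ahmadi and Parrilo, \cite[Thm.~3.3]{AP}}]\label{thm:hom}
Let $f$ be a homogeneous polynomial vector field, and let $V$ be a form with $V$ and $-\dot V$ positive definite. Then there is a form $W$ for which $W$ and $-\dot W$ are sos and positive definite.
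\end{theorem}

\begin{proof}
Put $U=V^2$. The form $p=-\dot U=-2V\dot V$ is positive definite. By Lemma~\ref{lem:mult}, there is a form $h$ with $h$ and $hp$ strictly sos. For $k\ge1$ the form $W=hU^k$ is sos and positive definite, and
\begin{equation}\label{eq:product}
-\dot W=U^{k-1}\big(k\,hp-U\dot h\big).
\end{equation}
Both $hp$ and $U\dot h$ lie in the space of forms of degree $\deg h+\deg U+\deg f-1$. By Lemma~\ref{lem:basic}(b), the last factor in (\ref{eq:product}) is strictly sos for large $k$. Since $U^{k-1}$ is a positive definite square, $-\dot W$ is then sos and positive definite.
\end{proof}

\subsection{SOS certificates for planar systems}\label{sec:planar}

For a planar field that is not homogeneous, homogenizing $-\dot V$ gives a ternary form with real zeros, and no multiple of it is strictly sos. We will write this form as a combination of squares with positive coefficients, and then show that each coefficient is sos.

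Fix a positive definite form $U$ of degree $d>0$, and let $\cR=\R[x,1/U]$. This ring is graded: its part $\cR_e$ of degree $e\in\mathbb Z$ consists of the fractions $G/U^k$ with $G$ a form of degree $e+kd$. If a polynomial $P$ is sos in $\cR$, then clearing denominators shows that $U^{2k}P$ is an sos polynomial for some $k$.

The next lemma handles the coefficients. It is the theorem on forms from~\cite{SchProj}, which we deduce from Lemma~\ref{lem:mult} by two identities. The first is a variant of W\"ormann's trick~\cite{BW}. The second is the descent step from a standard proof of the Archimedean representation theorem; see~\cite[Chap.~5]{Marshall}.

\begin{lemma}\label{lem:strict}
Every positive definite homogeneous element of $\cR$ is sos in $\cR$.
\end{lemma}

\begin{proof}
Replacing $U$ by a large multiple of $U^2$ does not change $\cR$. So we may assume that $U$ is a square and that $U-\|x\|^d$ is positive definite. It suffices to treat a positive definite form $p$.

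By Lemma~\ref{lem:mult}, there is a form $H$ such that $H$, $Hp$ and $H(U-\|x\|^d)$ are strictly sos. After multiplying $H$ by an even power of $\|x\|$ and a small positive constant, we have $\deg H=jd$ with $j\geq1$, and $H\preceq\|x\|^{jd}$. Then
\[
H(U^j-H)\ \succeq\ H(U^j-\|x\|^{jd})=H(U-\|x\|^d)\sum_{i=0}^{j-1}U^i\|x\|^{d(j-1-i)}\ \succeq\ 0.
\]
Put $h=H/U^j$. The elements $h$, $hp$ and $h(1-h)$ are sos in $\cR$, and hence so is
\[
1-h=(1-h)^2+h(1-h).
\]
By Lemma~\ref{lem:basic}(b), $U^jp+rHp$ is sos for some integer $r\ge1$. Thus $p+rhp$ is sos in $\cR$. The identity
\[
p+(r-1)hp=(1-h)(p+rhp)+r\cdot h\cdot hp
\]
lets us lower $r$ one step at a time, until $r=0$.
\end{proof}

Dimension two enters through the following classical fact~\cite{BR}, whose proof we include.

\begin{lemma}\label{lem:local}
Let $Q(x,y)$ be a real convergent power series that vanishes at the origin and is positive on a punctured neighborhood of it. Then $Q=a^2+b^2$ for real convergent power series $a,b$.
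\end{lemma}

\begin{proof}
We use the Weierstrass preparation and Newton--Puiseux theorems~\cite[Chaps.~6--7]{Fischer}. Since $Q(0,y)\not\equiv0$, the first gives $Q=ES$, where $E$ is a real convergent series with $E(0)\neq0$ and $S$ is a real Weierstrass polynomial in $y$. By the second, each monic irreducible factor $F$ of $S$ in $\mathbb C\{x\}[y]$ satisfies
\[
F(t^m,y)=\prod_{\zeta^m=1}\big(y-\varphi(\zeta t)\big),
\]
where $m=\deg_yF$ and $\varphi$ is a convergent series with $\varphi(0)=0$.

Let a bar on a series denote conjugation of its coefficients. Suppose that $\bar F=F$. Then $\bar\varphi(t)=\varphi(\zeta t)$ for some $m$th root of unity $\zeta$. Choose $\eta$ with $\eta^2=\zeta$. For small real $t$, the conjugate of $\varphi(\eta t)$ is $\bar\varphi(\eta^{-1}t)=\varphi(\eta t)$, and $(\eta t)^m=\pm t^m$. The points $((\eta t)^m,\varphi(\eta t))$ are thus real zeros of $Q$ accumulating at the origin, contrary to the hypothesis.

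The factors of $S$ therefore come in conjugate pairs, so $S=G\bar G$ for some $G$. Positivity of $Q$ forces $E(0)>0$, and we take $a+ib=\sqrt E\,G$.
\end{proof}

We next prove the case of Scheiderer's theorem on ternary forms~\cite{SchSurf} that is needed here. The plan follows his local--global principle for finitely many zeros~\cite{SchCurves}. The last step is an explicit version of a criterion from~\cite{Schweighofer,BSS}.

\begin{proposition}\label{prop:ternary}
Let $n=3$, and let $P$ be a nonnegative form whose zero set $Z$ in the real projective plane is finite. Then $P$ is sos in $\cR$.
\end{proposition}

\begin{proof}
Write $\deg P=2e$. By Lemma~\ref{lem:strict} we may assume $Z\ne\emptyset$. For $z\in Z$, let $I_z\subset\cR$ be the ideal generated by the linear forms vanishing at $z$, and put $J=\prod_zI_z$. Since $U$ is invertible, the monomials of any fixed degree generate the unit ideal. In particular the $I_z$ are pairwise comaximal, so $J^M=\bigcap_zI_z^M$ for all $M$.

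\emph{Step 1: subtracting squares.} The {\L}ojasiewicz inequality~\cite[Sec.~2.6]{BCR} says that, near an isolated real zero, the absolute value of a polynomial is at least a positive constant times a power of the distance to that zero. Apply it to $P$ in an affine chart at each $z\in Z$, and choose $N\geq1$ with $2N$ larger than all the exponents.

Choose generators $g_1,\dots,g_r$ of $J^N$ that lie in $\cR_e$. This is possible because a homogeneous generator $g$ may be replaced by all the elements $gx^\gamma/U^k$ of degree $e$, for one large $k$. The $g_i$ have no common real zero outside $Z$, and they vanish to order at least $N$ on $Z$. Hence $Q=P-\sum_ig_i^2$ vanishes at each $z\in Z$ and is positive on a punctured neighborhood of it.

\emph{Step 2: coefficients that are positive on $Z$.} Put $M=2N+1$. Fix $z\in Z$ and choose linear coordinates with $z=(0:0:1)$. Lemma~\ref{lem:local} gives $Q(x_1,x_2,1)=a^2+b^2$. Take $k\geq0$ with $e+kd\ge M$. Truncate the series $U(x_1,x_2,1)^ka$ to its terms of degree less than $M$, homogenize to degree $e+kd$, and divide by $U^k$. This gives $\alpha_z\in\cR_e$, and $b$ gives $\beta_z\in\cR_e$ in the same way. The numerator of $Q-\alpha_z^2-\beta_z^2$ vanishes to order at least $M$ at $z$, so each of its monomials has degree at least $M$ in $(x_1,x_2)$. Thus $Q-\alpha_z^2-\beta_z^2\in I_z^M$.

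By the Chinese remainder theorem, there are $\alpha,\beta\in\cR$ congruent to $\alpha_z,\beta_z$ modulo $I_z^M$ for every $z$. The ideals are homogeneous, so we may take $\alpha,\beta\in\cR_e$. Now $Q-\alpha^2-\beta^2$ lies in $J^M=J\cdot J^N\cdot J^N$. Comparing homogeneous components, it equals $\sum_{i,j}w_{ij}g_ig_j$ for some $w_{ij}\in J\cap\cR_0$. Therefore
\[
P=\alpha^2+\beta^2+\frac14\sum_{i,j=1}^r\Big[\Big(\frac1r+w_{ij}\Big)(g_i+g_j)^2+\Big(\frac1r-w_{ij}\Big)(g_i-g_j)^2\Big].
\]
This has the shape $P=\sum_lc_lq_l^2$, where the $c_l\in\cR_0$ are positive on $Z$ and the $q_l\in\cR_e$ have no common real zero outside $Z$.

\emph{Step 3: coefficients that are positive everywhere.} Elements of $\cR_0$ are continuous functions on the compact projective plane. Let $\theta=\varepsilon\|x\|^{kd-2e}/U^k$ with $kd\ge2e$, and put $\tau=1-\theta\sum_lq_l^2\in\cR_0$. For small $\varepsilon>0$ we have $0<\tau\le1$, and $\tau<1$ outside $Z$. For every $L\ge1$,
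\[
P=\tau^LP+(1-\tau^L)P=\sum_l\Big[\tau^Lc_l+\theta P\,(1+\tau+\dots+\tau^{L-1})\Big]q_l^2 .
\]
The $l$th bracket lies in $\cR_0$ and is at least $\tau^Lc_l+\theta P$. It is positive wherever $c_l>0$. The compact set $\{c_l\le0\}$ misses $Z$, so on it $\theta P$ is bounded below by a positive constant and $\tau^Lc_l\to0$ uniformly. For large $L$, all the brackets are therefore positive definite. By Lemma~\ref{lem:strict} they are sos in $\cR$, and so is $P$.
\end{proof}

\begin{theorem}[{Ahmadi and Parrilo, \cite[Thm.~3.5]{AP}}]\label{thm:planar}
Let $f$ be any polynomial vector field on $\R^2$, and let $V$ be a polynomial with $V$ and $-\dot V$ positive definite. Assume that the top homogeneous component of $V$ vanishes only at the origin. Then there is a polynomial $W$ for which $W$ and $-\dot W$ are sos and positive definite.
\end{theorem}

\begin{proof}
Put $u=1+V^2$ and $p=-\dot u=-2V\dot V$. Let $U$ and $P$ be their homogenizations, of degrees $\deg u$ and $\deg p$, with new variable $x_3$. The assumption on $V$ makes $U$ positive definite. The form $P$ is nonnegative. Apart from $(0:0:1)$, its real projective zeros lie on the line $x_3=0$, where $P$ restricts to a nonzero binary form. So there are finitely many.

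By Proposition~\ref{prop:ternary}, $U^{2k}P$ is sos for some $k$. Setting $x_3=1$ shows that $u^{2k}p$ is sos. Hence
\[
W=u^{2k+1}-1=\sum_{i=1}^{2k+1}\binom{2k+1}{i}V^{2i}\qquad\text{and}\qquad-\dot W=(2k+1)u^{2k}p
\]
are both sos and positive definite.
\end{proof}

This $W$ is radially unbounded, and it vanishes at the origin if $V$ does.

\subsection{SOS certificates for switched systems}\label{sec:switched}

Lemma~\ref{lem:mult} gives one multiplier for finitely many forms, so the proof of Theorem~\ref{thm:hom} applies to several vector fields at once.

\begin{proposition}[{\cite[Prop.~3.9]{AP}}]\label{prop:switched}
Let $f_1,\dots,f_m$ be homogeneous polynomial vector fields, possibly of different degrees. Let $V$ be a form such that $V$ and every $-\langle\nabla V,f_i\rangle$ are positive definite. Then there is a form $W$ such that $W$ and every $-\langle\nabla W,f_i\rangle$ are sos and positive definite.
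\end{proposition}

\begin{proof}
Put $U=V^2$ and $p_i=-\langle\nabla U,f_i\rangle$. Take $h$ from Lemma~\ref{lem:mult} and let $W=hU^k$. Then
\[
-\langle\nabla W,f_i\rangle=U^{k-1}\big(k\,hp_i-U\langle\nabla h,f_i\rangle\big).
\]
By Lemma~\ref{lem:basic}(b), the last factor is strictly sos for all $i$ once $k$ is large.
\end{proof}

Now consider the switched linear system
\begin{equation}\label{eq:switched}
\dot x=A_ix,\qquad i\in\{1,\dots,m\},\quad A_i\in\R^{n\times n}.
\end{equation}
As in~\cite{AP}, the starting function $V$ comes from the following result, which involves no sos certificate.

\begin{theorem}[Mason, Boscain and Chitour, \cite{MBC}]\label{thm:mason}
If (\ref{eq:switched}) is asymptotically stable under arbitrary switching, then there is a form $V$ such that $V$ and every $-\langle\nabla V,A_ix\rangle$ are positive definite.
\end{theorem}

\begin{theorem}[{Ahmadi and Parrilo, \cite[Thm.~3.7]{AP}}]
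Asymptotic stability of (\ref{eq:switched}) under arbitrary switching is equivalent to the existence of a form $W$ such that $W$ and every $-\langle\nabla W,A_ix\rangle$ are sos and positive definite.
\end{theorem}

\begin{proof}
For a stable system, Theorem~\ref{thm:mason} and Proposition~\ref{prop:switched} give $W$. Conversely, suppose $W$ exists. The forms $W$ and $-\langle\nabla W,A_ix\rangle$ are positive definite and have the same degree, so $\langle\nabla W,A_ix\rangle\le-cW$ for some $c>0$ and all $i$. Hence $W(x(t))\le e^{-ct}W(x(0))$ under every switching signal.
\end{proof}

\end{document}
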